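# HOW MANY POSITIONS, HOW MANY BANDS: DETECTION THRESHOLDS FOR PATH–FREQUENCY MEMBERSHIP INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path–frequency attacks infer training membership from a generator's residual energies at $K$ interpolation positions and in $L$ frequency bands. For the diagonal linear rectified flow proposed to explain these attacks, existing theory gives the expected loss gap but not the achievable detection power. We determine when detection is possible. With $n$ training examples, a smoothly varying spectrum and $L\le\sqrt n$, the critical data dimension has order $n^2$ for $K\le3$ and order

$$
n^2/\min\{K^2L^2,\ L\sqrt n\}
$$

for $K\ge4$. Well below this dimension every classifier fails, and well above it a linear classifier succeeds. Global error therefore needs dimension $n^{3/2}$ however many positions are queried. Five queries and $\sqrt n$ bands need only dimension $n$, as does an attacker holding the weights. For spectra that are constant within bands, we also compute the limiting optimal ROC curve of the band profile for every schedule.

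## 1 INTRODUCTION

A membership attack is judged by its true-positive rate (TPR) at a small false-positive rate (FPR). The mean difference between member and nonmember losses does not determine this quantity. The difference may be hidden by variation between examples, and several measurements may cancel that variation.

The PaFMIA attack of Anonymous (2026) feeds a classifier with residual energies indexed by path position and frequency band. Its authors explain the attack through a diagonal linear rectified flow (RF). Their Propositions C1–C2 compute the expected loss gap and show that its limiting shape along the path depends on the spectral variance. Their statements about detection power are either general comparisons or rest on separately postulated feature laws. This leaves a question open: **in the RF model itself, how well can any classifier do with $K$ positions and $L$ bands?**

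We make three contributions.

1. **Threshold.** We find the critical dimension up to constants, with $K$ and $L$ allowed to grow with $n$ (Theorem 1). The impossibility result covers all classifiers and all schedules.
2. **Attack.** We construct linear scores that reach the threshold. From five positions on, they do so for every schedule.
3. **Exact power.** For the piecewise-constant spectra considered by Anonymous (2026), we obtain the limiting optimal ROC curve in closed form (Theorem 2).

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 THE LINEAR RF MODEL

We use the model of Anonymous (2026, Appendix C.5) with unit noise variance. The training data $X_1,\dots,X_n$ are independent draws from $\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$. In each coordinate and at each $t\in(0,1)$, a scalar weight is fitted to predict $X-Z$ from $tX+(1-t)Z$. The noise $Z\sim\mathcal N(0,1)$ is integrated exactly during training. Put

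$$
s_j=\frac1n\sum_{i=1}^nX_{ij}^2,\qquad W_t(s)=t^2s+(1-t)^2 .
$$

The fitted weight is $(ts_j-(1-t))/W_t(s_j)$. For a candidate $x$ and query noise $z$, the residual in coordinate $j$ is thus $(ts_jz_j-(1-t)x_j)/W_t(s_j)$.

### 2.2 MEMBERSHIP AND THE OBSERVED PROFILE

Under hypothesis 0 the candidate is a fresh draw. Under hypothesis 1 it is a uniformly chosen training example. Probabilities include the draw of the training set.

A *schedule* consists of distinct positions $t_1,\dots,t_K\in(0,1)$. As in PaFMIA, the same $Q$ standard Gaussian noise vectors are used at all positions, for a total of $KQ$ queries. Write $y_j=(x_j,z_{j1},\dots,z_{jQ})$. Let $\bar z_j$ and $\zeta_j$ be the averages of $z_{jq}$ and $z_{jq}^2$ over $q$. The energy of band $\mathcal B_b$ is

$$
E_{t,b}=\frac1{|\mathcal B_b|}\sum_{j\in\mathcal B_b}e_t(s_j,y_j),\qquad
e_t(s,y)=\frac{(1-t)^2x^2-2t(1-t)s\,x\bar z+t^2s^2\zeta}{W_t(s)^2}. \tag{1}
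$$

The classifier knows the population law and sees the *profile* $(E_{t_k,b})_{k\le K,\,b\le L}$. Global error is the case of one band. Let $\beta(\alpha)$ be the largest TPR of any randomized test of the profile with FPR at most $\alpha$. A *white-box* attacker instead sees $x$ and all the $s_j$.

We consider two kinds of spectrum.

- **Smooth.** Here $\lambda_j=\Lambda(j/d)$ for a fixed $\Lambda\in C^2[0,1]$ with $\Lambda>0$ and $\Lambda'>0$. The bands are $L$ consecutive blocks of $m=d/L$ coordinates.
- **Flat bands.** Here $L$ is fixed, $\lambda_j=v_b$ on $\mathcal B_b$ for fixed distinct $v_b>0$, and $|\mathcal B_b|/n\to\gamma_b\in(0,\infty)$. Put $\gamma=\sum_b\gamma_b$.

## 3 WHAT POSITIONS AND BANDS REVEAL

### 3.1 THE DETECTION THRESHOLD

**Theorem 1 (Smooth spectra).** Fix $\Lambda$ and $Q$, and define

$$
\Gamma=\begin{cases}1,&K\le3,\\ \min\{K^2L^2,\ L\sqrt n\},&K\ge4,\end{cases}
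\qquad \Delta^2=\frac{d\,\Gamma}{n^2}. \tag{2}
$$

For $n\ge n_0$, $L\le\sqrt n$, $d\le n^3$ and every schedule, the following hold.

(a) For all $\alpha$, we have $\beta(\alpha)\le\alpha+C\Delta+Cn^{-1/20}$.

(b) Thresholding a suitable linear function of the profile gives FPR at most $C/\Delta^2$ and TPR at least $1-C/\Delta^2$.

The constants $C,n_0$ depend only on $\Lambda$ and $Q$, except that in (b) with $K\le4$ they may also depend on the schedule.

Thus detection changes from impossible to reliable at $d\asymp n^2/\Gamma$. Positions and bands contribute through their product until $K^2L\asymp\sqrt n$. After that, only more bands improve the order. A white-box attacker has TPR at most $\alpha+C\sqrt{d/n}$ (Proposition A2), so more than $\sqrt n$ bands cannot improve it further.

### 3.2 WHY THE THRESHOLD HAS THIS FORM

The following picture guides the proofs. Given $s_j$, the second moment of $x_j$ is $s_j$ for a member and $\lambda_j$ for a nonmember. A band energy forgets which coordinate is which. When $s_j$ lies well inside the band's variance interval, it is itself the natural estimate of the forgotten $\lambda_j$, and the two hypotheses look alike. The evidence therefore sits at the ends of the interval.

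Combining $K$ positions weights each coordinate by a rational function of $s_j$ of degree $O(K)$. Such a function can concentrate within distance $1/(K^2L)$ of an endpoint. Resolution finer than $n^{-1/2}$, the fluctuation of $s_j$, brings no further gain. These two scales give the two terms in (2). Finally, the energy involves three nuisance quantities, $x^2$, $x\bar z$ and $\zeta$. Cancelling all three takes four positions.

### 3.3 THE EXACT ROC CURVE FOR FLAT BANDS

**Theorem 2 (Flat bands).** Fix $Q$ and the schedule. For each observation below and each $\alpha\in(0,1)$, the optimal TPR converges to $\Phi(\Phi^{-1}(\alpha)+D)$ as $n\to\infty$, where $\Phi$ is the standard normal distribution function.

(a) For white-box access, $D^2=\gamma$.

(b) For the band profile, $D^2=\sum_b\gamma_b\eta_b$, where

$$
\eta_b=\begin{cases}
0,&K\le3,\\[1mm]
\dfrac{Q\sin^2\Theta_b}{(Q+1)\sin^2\Theta_b+2\cos^2\Theta_b},&K=4,\\[3mm]
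\dfrac{Q}{Q+1},&K\ge5,
\end{cases}
\qquad
\Theta_b=\sum_{k=1}^4\arctan\frac{\sqrt{v_b}\,t_k}{1-t_k}. \tag{3}
$$

(c) For global error, $D=0$ if $K\le2L$, and $D^2=\gamma Q/(Q+1)$ if $K\ge6L-1$.

### 3.4 LEARNED AGGREGATION

PaFMIA's compact variant keeps global error and one nonnegative weighted band sum per position. As observed by Anonymous (2026, equation B3), suitable weights let these two sums reproduce any given linear function of the band energies. The score in Theorem 1(b) is linear, and Theorem 1(a) applies to every compression of the profile. Hence the best compact profile, with $2K$ features, has the same critical dimension as the full profile.

## 4 COMPARISONS

**Bands against global error.** Theorem 1 gives these critical dimensions for smooth spectra.

| Observation | Order of critical dimension |
|---|---|
| $K\le3$, any $L\le\sqrt n$ | $n^2$ |
| Global error, $4\le K\le n^{1/4}$ | $n^2/K^2$ |
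| Global error, any $K\ge n^{1/4}$ | $n^{3/2}$ |
| $K=5$, $L$ bands | $n^2/L^2$ |
| $K=5$, $L=\lfloor\sqrt n\rfloor$ | $n$ |

For $n\ll d\ll n^{3/2}$, five band-resolved queries achieve TPR tending to one at every fixed positive FPR. Global error stays at chance with any number of positions. By comparison, Proposition A1 of Anonymous (2026) gives a criterion for a strict gain at some FPR, without quantifying it.

**A fixed query budget.** Take flat bands with $\gamma=8$ and 30 queries. The limiting optimal TPR at 1% FPR is 1% for $(K,Q)=(3,10)$, 61.5% for $(5,6)$, and 37.2% for $(30,1)$. White-box access gives 69.2%. These values are evaluations of Theorem 2; we report no experiments.

## 5 RELATED WORK

**Loss gaps in linear generators.** The closest work is Anonymous (2026), whose model, features and Gamma integration-by-parts calculation we use. Sesmat et al. (2026) locate the peak of an expected membership signal along the RF path. Merger & Goldt (2025) study train–test gaps of linear diffusion models. These results concern mean losses, whereas ours concern optimal tests of the joint profile.

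**Attacks across positions and frequencies.** Lian et al. (2026) filter residuals by frequency, and Do & Alabi (2026) derive statistics from the ideal empirical denoiser. Cancelling example difficulty across positions appears in Proposition G2 of Anonymous (2026) and in the three-point contrast of Joseph & Hoshen (2026). Both posit a form for the difficulty. Here it follows from the fitted predictor. The white-box scale $d\asymp n$ is familiar from tracing attacks on means (Sankararaman et al., 2009; Dwork et al., 2015).

**Mathematical tools.** Our smoothing step uses Nummelin splitting, as in Bally & Caramellino (2016). Proposition A3 contains elementary forms of classical rational Markov and Nikolskii inequalities; see Kalmykov et al. (2016) for sharp results of Markov type. Our localized score is built from the Jackson kernel. Comparing a shuffled sample with an independent mixture is an idea from compound decision theory (Greenshtein & Ritov, 2008; Han & Niles-Weed, 2024; Liang & Han, 2025). We prove the versions we need.

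## 6 DISCUSSION

The results concern a diagonal linear predictor on Gaussian data, with $Q$ fixed and exactly observed energies. They make no claim about neural generators. Our scores use the population spectrum, and their coefficients can be large when positions are numerous or close together. The impossibility results concern classifiers of the profile. An attacker who keeps individual residual coordinates is not bound by them. Theorem 1 determines orders only, so a second or third position may still help by a constant factor.

## 7 CONCLUSION

In linear RF with a smooth spectrum, the critical dimension for membership inference from path–frequency profiles is $n^2/\Gamma$. Positions can replace frequency resolution only up to a point, and bands are needed to reach the white-box order. With flat bands, any five positions retain the fraction $Q/(Q+1)$ of the white-box squared separation.

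## A MATHEMATICAL ANALYSIS

Section A.1 collects basic estimates. Sections A.2–A.3 prove Theorem 1(a), Section A.4 proves Theorem 1(b), and Section A.5 proves Theorem 2. Propositions and equations are lettered by block.

### A.1 BASIC ESTIMATES

Throughout, $n$ is large, and $c,C,\lesssim$ have the dependence allowed in the theorem being proved.

Let $H^2=\int(\sqrt p-\sqrt q)^2$ be squared Hellinger distance. It is jointly convex, subadditive over products, and decreases under processing. Also $\beta(\alpha)-\alpha\le\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. Along a smooth family indexed by $[0,1]$, the endpoints have $H^2$ at most one quarter of the integrated Fisher information.

Let $[\lambda_-,\lambda_+]$ be the range of the spectrum. Fix a smooth cutoff $\chi$ with values in $[0,1]$, supported in $J=[\lambda_-/4,4\lambda_+]$ and equal to one on $J_0=[\lambda_-/2,2\lambda_+]$. Write $\widetilde R=\chi R$. Inserting $\chi(s_j)$ into each summand of a statistic changes it with probability at most $2de^{-cn}$. This is negligible in every bound below.

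Under both hypotheses, $s_j$ has the law of $\lambda_jG$, where $nG$ is chi-squared with $n$ degrees of freedom. Under hypothesis 1, given $s_j=s$, the density of $x_j$ is proportional to $(1-x^2/(ns))_+^{(n-3)/2}$. Under either hypothesis, given $s_j\in J$, the vector $y_j$ therefore has bounded moments and a density bounded below on the unit ball.

For smooth spectra, $I=[\Lambda((b-1)/L),\Lambda(b/L)]$ denotes a band's variance interval, so $|I|\asymp1/L$. Put $\varpi=(\Lambda^{-1})'$. By Stirling's formula, the density of $s_j$ at $s\in I$ is at most $C\sqrt n\,e^{-cn(s-\lambda_j)^2}$. It is at least $c\sqrt n$ when $|s-\lambda_j|\le n^{-1/2}$. Hence, for $d\ge n^{9/10}$,

$$
\sum_{j\in\mathcal B_b}(\text{density of }s_j)\asymp d\quad\text{on }I. \tag{A1}
$$

The same holds for the sum over odd $j$ or over even $j$.

**Proposition A1 (Mean difference).** Let $R$ be smooth on $J$ and put $\varphi(\lambda)=\mathbb E\widetilde R(\lambda G)$. For a coordinate of variance $\lambda$, the matrix $(\mathbb E_1-\mathbb E_0)[\widetilde R(s)yy^\top]$ vanishes outside its $x^2$ entry. That entry is

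$$
\frac{2\lambda}{n}\,\mathbb E[s\widetilde R'(s)]=\frac{2\lambda^2}{n}\varphi'(\lambda). \tag{A2}
$$

*Proof.* Given $s$, the variable $x$ is symmetric and independent of the query noise. Exchangeability gives $\mathbb E_1[x^2\mid s]=s$, while $\mathbb E_0[x^2\mid s]=\lambda$. The entry is thus $\mathbb E[(s-\lambda)\widetilde R(s)]$. Integration by parts against the Gamma density gives (A2). □

**Proposition A2 (Reduction to a shift).** In one coordinate put $V=x^2/(ns)$ and $U=\log(1+V)-\mathbb E_0\log(1+V)$. Define a model $\mathsf S_a$ in which $V$ has its nonmember law, $G$ is independent of $V$, and

$$
\log s=\log\lambda+\log G-aU .
$$

The nonmember and member laws of $(s,V)$ are within $H^2\lesssim n^{-2}$ of $\mathsf S_1$ and $\mathsf S_0$, respectively. Consequently the two white-box laws satisfy $H^2\lesssim d/n$.

*Proof.* The sign of $x$ and the query noise are independent of $(s,V)$ and have the same law under both hypotheses, so they can be ignored. Under hypothesis 0, $\mathbb EV^r=O(n^{-r})$ for fixed $r$, and $n^2\mathbb EU^2\to2$.

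For a member, $V$ is independent of $s$ and has law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. Its density relative to the nonmember law is proportional to

$$
g(v)=(1-v^2)_+^{(n-3)/2}(1+v)^2 .
$$

Since $|g(v)-1|\lesssim v+nv^2$, the chi-squared divergence is $O(n^{-2})$. This proves the claim for $\mathsf S_0$.

For a nonmember, $s(1+V)=\lambda(1+1/n)G^+$, where $(n+1)G^+$ is chi-squared with $n+1$ degrees of freedom and independent of $V$. The Gamma family with shape and rate both equal to $k$ has Fisher information $\sum_{l\ge0}(k+l)^{-2}-1/k\le k^{-2}$. Replacing $G^+$ by $G$ therefore costs $O(n^{-2})$. What remains is the deterministic shift $\log(1+1/n)-\mathbb E_0\log(1+V)=O(n^{-2})$. The density of $\log G$ is

$$
f(w)\propto\exp\{\tfrac n2(w-e^w)\}, \tag{A3}
$$

with location information $n/2$, so this shift costs $O(n^{-3})$.

Finally, $\mathsf S_a$ has Fisher information $(n/2)\mathbb EU^2\lesssim1/n$ per coordinate. □

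**Proposition A3 (Rational weights).** Let the spectrum be smooth. Let $R$ be a real rational function, bounded at infinity, with at most $N$ poles counted with multiplicity, all in $(-\infty,0)$. Suppose $1\le N^2L\le64\sqrt n$, and write $\|R\|=\sup_I|R|$. For $r=0,1,2$, $s>0$ and $\lambda\in I$,

$$
|\widetilde R^{(r)}(s)|\lesssim(N^2L)^r\|R\|\exp\{Cn^{1/4}\operatorname{dist}(s,I)^{1/2}\}, \tag{A4}
$$

$$
\|R\|^2\lesssim\frac{N^2}{|I|}\int_IR^2,\qquad
|\varphi(\lambda)-R(\lambda)|\lesssim\frac{N^2L}{\sqrt n}\|R\|, \tag{A5}
$$

$$
\sum_{j\in\mathcal B_b}\lambda_j^2\varphi'(\lambda_j)
=d\,\big[\lambda^2\varpi\varphi\big]_{\min I}^{\max I}-d\int_I(\lambda^2\varpi)'\varphi+O(N^4L\|R\|). \tag{A6}
$$

Equation (A6) also holds over odd $j$ or even $j$, with $d/2$ in place of $d$.

*Proof.* Parametrize the complement of $I$ by $z=z_*+\frac{|I|}4(w+1/w)$, where $|w|<1$ and $z_*$ is the midpoint. Let the poles $z_l$ correspond to $w_l\in(-1,0)$. Multiplying by Blaschke factors and applying the maximum principle gives

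$$
|R(z)|^2\le\|R\|^2\prod_l\left|\frac{1-w_lw}{w-w_l}\right|^2
=\|R\|^2\prod_l\left(1+\frac{(1-|w|^2)(1-w_l^2)}{|w-w_l|^2}\right).
$$

From $z-z_l=\frac{|I|}4(w-w_l)(1-1/(ww_l))$ we get $|z-z_l|\le2|z_l-z_*|\,|w-w_l|/|w|$. If $\operatorname{Re}z\ge\lambda_-/8$, then $|z-z_l|\gtrsim|z_l-z_*|$, so $|w-w_l|\gtrsim|w|$. Each factor is then at most $1+C(|w|^{-2}-1)\le|w|^{-2C}$.

The distances from $z$ to the endpoints of $I$ sum to $|I|\cosh\log|w|$. This sum is at most $|I|+2\operatorname{dist}(z,I)$, so $\log(1/|w|)\le2\sqrt{\operatorname{dist}(z,I)/|I|}$. Therefore

$$
|R(z)|\le\|R\|\exp\{CN\sqrt{\operatorname{dist}(z,I)/|I|}\}.
$$

Cauchy's estimate on circles of radius $c|I|/N^2$ gives (A4).

By (A4), $|R|\ge\|R\|/2$ on a subinterval of length $c|I|/N^2$. This gives the first part of (A5). The variable $\exp\{Cn^{1/4}|G-1|^{1/2}\}$ has bounded moments. Thus (A4) gives the second part, as well as $|\varphi^{(r)}|\lesssim(N^2L)^r\|R\|$ on $I$.

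The sum in (A6) is a Riemann sum for $d\int_I\lambda^2\varpi\varphi'$. Its error is bounded by a constant times the supremum plus the total variation of $\lambda^2\varphi'$, which is $O(N^4L\|R\|)$. Integrate by parts. □

### A.2 LIMITS IMPOSED BY THE NUMBER OF POSITIONS

We couple the hypotheses by using the same $y_j$ and setting

$$
s_j^1=s_j^-+x_j^2/n,\qquad s_j^0=s_j^-+x_j'^2/n. \tag{B1}
$$

Here $s_j^-$ is the contribution of the other $n-1$ examples, and $x_j'$ is an independent copy of $x_j$. Identify symmetric matrices with Euclidean vectors through an isometry $\operatorname{vec}$.

**Proposition B1 (Smoothing).** Let $Z=\sum_jM(s_j)\operatorname{vec}(y_jy_j^\top)\in\mathbb R^p$, summed over a set of coordinates. Suppose that, for an interval $I'\subset J$ and a number $m$,

$$
\sup_{I'}\|M\|_{\rm op}\le\kappa,\qquad
\sum_j\mathbb E\big[M(s_j)M(s_j)^\top\mathbf 1\{s_j\in I'\}\big]\succeq cm\,\mathrm{Id}. \tag{B2}
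$$

Then under either hypothesis, for every $\delta\in\mathbb R^p$,

$$
H^2(Z,Z+\delta)\lesssim|\delta|^2/m+pe^{-c'm/\kappa^2}. \tag{B3}
$$

If the coordinates split into two parts that each satisfy (B2), with partial sums $Z_{(1)},Z_{(2)}$, then

$$
H^2(Z^0,Z^1)\lesssim\frac1m\sum_{l=1}^2\mathbb E|Z^1_{(l)}-Z^0_{(l)}|^2+pe^{-c'm/\kappa^2}. \tag{B4}
$$

*Proof.* Let $\omega$ be uniform on the unit sphere. Let $T$ be independent of $\omega$, with a fixed smooth density supported in $[1/2,1]$ that has finite location information. Given $s_j\in J$, the law of $y_j$ dominates a fixed multiple $\varepsilon>0$ of the law of $\sqrt T\omega$. We may therefore generate $y_j$ by tossing an independent $\varepsilon$-coin and setting $y_j=\sqrt{T_j}\omega_j$ on success.

Condition on the $s_j$, the coins, the $\omega_j$, and all $y_j$ other than the successes with $s_j\in I'$. Then $Z$ is a constant plus $\sum_jT_ju_j$. Here $u_j=M(s_j)\operatorname{vec}(\omega_j\omega_j^\top)$ for those successes, and $u_j=0$ otherwise.

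A quadratic form vanishing on the sphere is zero, so $\operatorname{vec}(\omega\omega^\top)$ has a positive-definite second moment. By (B2), $\sum_j\mathbb Eu_ju_j^\top\succeq cm\,\mathrm{Id}$, after decreasing $c$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive-semidefinite $p\times p$ matrices have norm at most $\kappa^2$ and their expected sum has least eigenvalue $\mu$. Then their sum has least eigenvalue at least $\mu/2$, except with probability at most $pe^{-\mu/(8\kappa^2)}$.

Outside this exceptional event, $\delta=\sum_ja_ju_j$ with $\sum_ja_j^2\lesssim|\delta|^2/m$. Shifting each $T_j$ by $a_j$ shifts $Z$ by $\delta$ and costs $H^2\lesssim\sum_ja_j^2$. Convexity gives (B3).

For (B4), change the hypothesis on one part at a time. Condition on the coupled pair for that part, and apply (B3) to the other, independent part. □

**Proposition B2 (Few positions).** Let the spectrum be smooth, $n^{9/10}\le d\le n^3$ and $K^2L\le\sqrt n$. Then the two profile laws satisfy

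$$
H^2\lesssim dK^2L^2/n^2+n^{-2/5}.
$$

*Proof.* Consider the functions $P(s)/\prod_kW_{t_k}(s)^2$ with $\deg P\le2K$. Let $\mathbf R$ list a basis of this space that is orthonormal for the uniform law on $I$. By (1), a band's energies are linear functions of

$$
Z=\sum_{j\in\mathcal B_b}\widetilde{\mathbf R}(s_j)\otimes\operatorname{vec}(y_jy_j^\top).
$$

For every unit vector $u$, (A5) gives $\|u^\top\mathbf R\|\lesssim K$. Together with (A1), this verifies (B2) for the odd and the even coordinates, with $I'=I$ and $\kappa,p\lesssim K$. The exponential term in (B4) is negligible because $m/K^2\ge n^{2/5}$.

Apply (A2) and (A6) to each $u^\top\mathbf R$ and take the supremum over $u$. For either part,

$$
|\mathbb E(Z^1_{(l)}-Z^0_{(l)})|\lesssim K(d+K^4L)/n .
$$

The same supremum in (A4) bounds $|\widetilde{\mathbf R}'|$. By (B1) and Hölder's inequality, each summand of $Z^1_{(l)}-Z^0_{(l)}$ has second moment $O(K^2(K^2L)^2/n^2)$. These summands are independent. Summing (B4) over the $L$ bands gives

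$$
H^2\lesssim\frac{dK^2L^2}{n^2}+\frac{K^2(K^2L)^4}{n^2d}+\frac{(K^2L)^3}{n^2}.
$$

The last two terms are at most $n^{-2/5}$ and $n^{-1/2}$. □

**Proposition B3 (At most three positions).** Suppose $K\le3$, $d\le n^3$, and every band has at least $n^{2/5}$ coordinates. For either kind of spectrum, the two profile laws satisfy $H^2\lesssim d/n^2$, uniformly over schedules.

*Proof.* Adding positions only adds information, so take $K=3$. Replace the three energies by their Newton divided differences in $t$.

The numerator of (1) is a quadratic in $t$. Its Newton coefficients are obtained from $(x^2,x\bar z,\zeta)$ by a linear map that is bounded, with bounded inverse, uniformly over schedules and $s\in J$. By Leibniz's rule, multiplication by $W_t(s)^{-2}$ acts on these coefficients by a triangular matrix. Its diagonal entries are $W_{t_k}(s)^{-2}$, and its other entries are divided differences of a function smooth on $[0,1]\times J$.

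The resulting matrix $M(s)$ thus satisfies $MM^\top\succeq c\,\mathrm{Id}$ and $\|M\|+\|M'\|\lesssim1$ on $J$. Apply (B4) to $\chi M$ with $I'=J_0$. In a band of size $m$, (B1) gives $\mathbb E|Z^1_{(l)}-Z^0_{(l)}|^2\lesssim m^2/n^2$. Sum over bands. □

### A.3 LIMITS IMPOSED BY THE NUMBER OF BANDS

**Proposition C1 (Any number of positions).** Let the spectrum be smooth, $L\le\sqrt n$ and $n^{9/10}\le d\le n^{3/2}$. Reveal the unordered collection $\{(s_j,y_j):j\in\mathcal B_b\}$ for every band. The two laws of this observation satisfy

$$
H^2\lesssim dL\,n^{-3/2}+n^{-1/6}\log^3n .
$$

*Proof.* By Proposition A2, at a cost $O(d/n^2)$, it suffices to compare $\mathsf S_0$ with $\mathsf S_1$.

*Step 1: Fisher information.* Fix a band. Let $\theta_1,\dots,\theta_m$ be a uniformly shuffled list of its values $\log\lambda_j$. Put $Y_i=\theta_i+\log G_i$, and let $\pi$ be the density of $Y$. Under $\mathsf S_a$ we observe the pairs $(Y_i-aU_i,V_i)$, and the score in $a$ is $\sum_iU_i\,\partial_i\log\pi(Y)$.

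The $U_i$ are independent, centered and independent of $Y$. By (A3), $\partial_i\log\pi(Y)=-\frac n2\mathbb E[G_i-1\mid Y]$. For every $a$, the Fisher information is therefore at most a constant times

$$
\mathcal S=\sum_i\mathbb E\big(\mathbb E[G_i-1\mid Y]\big)^2 . \tag{C1}
$$

*Step 2: an independent comparison model.* Let $\nu$ be the density of $\log\Lambda(u)$ for $u$ uniform on $((b-1)/L,b/L]$. Under a reference law $\mathbb Q$, draw $\tilde\theta_i$ independently from $\nu$ and set $Y_i=\tilde\theta_i+\log G_i$.

The functional $\mathcal I(p)=\int p'^2/p$ is subadditive and satisfies $\mathcal I(p*q)\le\mathcal I(p)\int q$. Let $\kappa(\theta)$ be the minimum of one and $\sqrt n$ times the distance from $\theta$ to the complement of the support of $\nu$. On that support, $\nu\asymp L$ and $|\nu'|\lesssim L$. Hence $\mathcal I(\kappa^2\nu)\lesssim L\sqrt n$ and $\int(1-\kappa^2)\nu\lesssim L/\sqrt n$. Since $\mathcal I(f)=n/2$, we get $\mathcal I(\nu*f)\lesssim L\sqrt n$. Equivalently,

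$$
\mathbb E_{\mathbb Q}\big(\mathbb E_{\mathbb Q}[G_i-1\mid Y_i]\big)^2\lesssim Ln^{-3/2}. \tag{C2}
$$

*Step 3: relative entropy.* Associate index $j$ with the cell $((j-1)/d,j/d]$. Divide the band into $r\lesssim n^{5/6}/L$ consecutive blocks of $O(dn^{-5/6})$ indices each. In the shuffled model, independently draw each $\tilde\theta_i$ from $\nu$ conditioned on the block of $\theta_i$. Then $|\tilde\theta_i-\theta_i|\lesssim n^{-5/6}$. Call the resulting law of $(\tilde\theta,Y)$ $\mathbb P$.

Under $\mathbb P$, the vector $\tilde\theta$ has law $\nu^{\otimes m}$ conditioned on every block count being equal to its mean. This count vector is a mode of the multinomial law, so its probability is at least $(m+1)^{-r}$. By (A3), shifting $f$ by a small $\delta$ costs relative entropy $O(n\delta^2)$. The chain rule and convexity give

$$
\mathcal K:=\mathrm{KL}(\mathbb P\|\mathbb Q)\le r\log(m+1)+Cmn^{-2/3}\lesssim\frac{n^{5/6}\log n}{L}. \tag{C3}
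$$

Since $\mathbb Q$ is a product law, the chain rule in the other order gives

$$
\sum_i\mathrm{KL}(\mathbb P_{Y_i}\|\mathbb Q_{Y_i})
+\sum_i\mathbb E_{\mathbb P}\mathrm{KL}(\mathbb P_{\tilde\theta_i\mid Y}\|\mathbb Q_{\tilde\theta_i\mid Y_i})\le\mathcal K. \tag{C4}
$$

*Step 4: transfer.* Put $\tau=n^{-1/2}\log n$, and let $\psi(w)$ be $e^w-1$ clipped to $[-\tau,\tau]$. This function is 2-Lipschitz, and $\mathbb E(G-1-\psi(\log G))^2\le n^{-10}$. Define $g(Y_i)=\mathbb E_{\mathbb Q}[\psi(Y_i-\tilde\theta_i)\mid Y_i]$. Pinsker's inequality and (C4) yield

$$
\sum_i\mathbb E_{\mathbb P}\big(\mathbb E_{\mathbb P}[\psi(Y_i-\tilde\theta_i)\mid Y]-g(Y_i)\big)^2\le2\tau^2\mathcal K .
$$

Next use $p\le2q+2(\sqrt p-\sqrt q)^2$, together with $|g|\le\tau$, (C4) and (C2):

$$
\sum_i\mathbb E_{\mathbb P}g(Y_i)^2\le2\sum_i\mathbb E_{\mathbb Q}g(Y_i)^2+2\tau^2\mathcal K
\lesssim mLn^{-3/2}+\tau^2\mathcal K .
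$$

In the shuffled model, $G_i-1$ and $\psi(Y_i-\tilde\theta_i)$ differ by $O(n^{-5/6})$ in $L^2$. Thus

$$
\mathcal S\lesssim mLn^{-3/2}+\tau^2\mathcal K+mn^{-5/3}.
$$

Insert (C3) and sum over the $L$ independent bands. □

**Proof of Theorem 1(a).** If $d<n^{9/10}$, use the white-box bound in Proposition A2. Otherwise, use Proposition B3 when $K\le3$, and Proposition B2 when $K\ge4$ and $K^2L\le\sqrt n$. In the remaining case $\Delta^2=dLn^{-3/2}$. The claim is then trivial if $d>n^{3/2}$. If not, it follows from Proposition C1, because the unordered collections determine the profile. □

### A.4 CONTRASTS THAT REACH THE THRESHOLD

A *contrast* is a real combination of energies at different positions:

$$
\sum_kc_ke_{t_k}(s,y)=A_1(s)x^2+A_2(s)x\bar z+A_3(s)\zeta .
$$

Put $\sigma=\sqrt s$ and $\rho_k=t_k/(1-t_k)$, and define

$$
F(\sigma)=\sum_k\frac{c_k(1-t_k)^{-2}}{1-i\sigma\rho_k},\qquad
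S(\sigma)=(\sigma F)'=\sum_k\frac{c_k(1-t_k)^{-2}}{(1-i\sigma\rho_k)^2}.
$$

Comparing coefficients with (1) gives

$$
\sum_kc_ke_{t_k}=\tfrac12(\operatorname{Re}F)(x^2+s\zeta)+\tfrac12(\operatorname{Re}S)(x^2-s\zeta)-\sigma(\operatorname{Im}S)\,x\bar z. \tag{D1}
$$

**Proposition D1 (Prescribing derivatives).** Fix $\sigma_0>0$.

(i) If $K=2r+1$ with $r\ge1$, the map $c\mapsto(\operatorname{Re}F,S,S',\dots,S^{(r-1)})(\sigma_0)$ is a bijection onto $\mathbb R\times\mathbb C^r$.

(ii) If $K=4$, there is a contrast, continuous in $\sigma_0$, with $\operatorname{Re}F(\sigma_0)=S(\sigma_0)=0$ and with $S'(\sigma_0)$ a positive multiple of $\sin\Theta-i\cos\Theta$. Here $\Theta=\sum_k\arctan(\sigma_0\rho_k)$.

*Proof.* (i) Up to nonzero factors, the map pairs $c$ with the values at the $\rho_k$ of $2r+1$ functions. These are $(1+\sigma_0^2\rho^2)^{-1}$ and the real and imaginary parts of $(i\rho)^l(1-i\sigma_0\rho)^{-l-2}$ for $0\le l<r$. Their poles at $\rho=-i/\sigma_0$ show that they are linearly independent. Each has the form $P(\rho)/(1+\sigma_0^2\rho^2)^{r+1}$ with $\deg P\le2r$. No nonzero combination can therefore vanish at all $2r+1$ nodes.

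(ii) Put $u_k=\sigma_0\rho_k$ and $c_k=(1-t_k)^2(1+u_k^2)^2/\prod_{l\ne k}(u_k-u_l)$. Then $\operatorname{Re}F(\sigma_0)$ and $S(\sigma_0)$ are third divided differences of quadratics, so they vanish. Moreover, $S'(\sigma_0)$ is $2i/\sigma_0$ times the third divided difference of $u(1+iu)^2/(1-iu)$. This function is a quadratic minus $4i/(1-iu)$. Hence

$$
S'(\sigma_0)=\frac{-8i}{\sigma_0\prod_k(1-iu_k)},
$$

which is a positive multiple of $-ie^{i\Theta}$. □

**Proposition D2 (A contrast localized at a band edge).** Let $\lambda_0=\min I$ and $u=(s-\lambda_0)/|I|$. For every integer $k\ge1$, any $4k$ positions support a contrast with

$$
A_1(\lambda_0)=\lambda_0,\qquad |A_1|+|A_2|+|A_3|\lesssim\frac1{1+k^2u}\quad\text{on }I. \tag{D2}
$$

The constant does not depend on the positions.

*Proof.* Write $u=\sin^2\vartheta$. Then $\sin^2(k\vartheta)$ is a polynomial of degree $k$ in $u$. On $[0,1]$ it is at most $\min\{1,k^2u\}$, and its derivative has modulus at most $k^2$. Thus

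$$
p(s)=|I|\,\frac{\sin^4(k\vartheta)}{k^4u}
$$

is a polynomial of degree $2k-1$ with $p(\lambda_0)=0$ and $p'(\lambda_0)=1$. It satisfies $k^2|p|+|p'|\lesssim(1+k^2u)^{-1}$ on $I$.

Let $\Pi(\sigma)=\prod_{l=1}^{4k}(1-i\sigma\rho_l)$ and $\sigma_0=\sqrt{\lambda_0}$. Choose real $a,a'$ with $a+ia'\sigma_0=\Pi(\sigma_0)$, and set

$$
F(\sigma)=\omega(\sigma)p(\sigma^2),\qquad \omega(\sigma)=\frac{a+ia'\sigma}{\Pi(\sigma)} .
$$

The numerator of $F$ is a real polynomial in $i\sigma$ of degree less than $4k$. By partial fractions, $F$ comes from a real contrast.

The modulus $|\Pi|$ is increasing, and $|\Pi'/\Pi|\le4k/\sigma$. Hence $|\omega|\lesssim1$ and $|\omega'|\lesssim k$ for $\sigma^2\in I$. It follows that $|F|+|S|\lesssim(1+k^2u)^{-1}$. Finally, $F(\sigma_0)=0$ and $S(\sigma_0)=2\lambda_0$. Apply (D1). □

**Proof of Theorem 1(b).** We may assume $\Delta\ge1$, which forces $d\ge n$. We choose one contrast per band and sum over all coordinates. By Chebyshev's inequality, it suffices that the squared mean difference be at least $c\Delta^2$ times the variance under each hypothesis. A coordinate contributes (A2), with $R=A_1$, to the mean difference. It contributes at most $C\sum_l\mathbb E\widetilde A_l(s_j)^2$ to the variance.

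Fix a small $\varepsilon$, a large $k_0$ and a large $L_0$. Put

$$
k=\big\lfloor\min\{K/4,\ (\varepsilon\sqrt n/L)^{1/2}\}\big\rfloor .
$$

If $k\ge k_0$, then $\Gamma\asymp k^2L^2$. Otherwise $\Gamma\lesssim L^2$.

*Case 1: $k\ge k_0$.* Use Proposition D2 in every band, and apply Proposition A3 with $N=8k$. By (A5), $\varphi=A_1+O(\varepsilon)$ on $I$. Also $k^4L\le\varepsilon^2d$. Equations (A6) and (D2) give

$$
\sum_{j\in\mathcal B_b}\lambda_j^2\varphi'(\lambda_j)
=-d\,\big\{\lambda_0^3\varpi(\lambda_0)+O(\varepsilon+k^{-2}\log k)\big\}\le-cd .
$$

The total mean difference thus has modulus at least $cdL/n$.

By (A1) and (D2), values $s_j\in I$ contribute $O(d/(k^2L))$ to a band's variance. By (A4) and Cauchy–Schwarz, the other values contribute at most

$$
C\sum_j\Pr(s_j\notin I)^{1/2}\lesssim\sum_je^{-cn\operatorname{dist}(\lambda_j,\partial I)^2}\lesssim\frac d{\sqrt n}\le\frac d{k^2L}.
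$$

The total variance is $O(d/k^2)$, so the ratio is at least $c\,dk^2L^2/n^2$.

*Case 2: $k<k_0$, $K\ge4$ and $L\ge L_0$.* With $\lambda_0=\min I$, we seek a contrast satisfying

$$
A_1(\lambda_0)=A_2(\lambda_0)=A_3(\lambda_0)=0,\qquad A_1'(\lambda_0)=-2,\qquad\max_l\|A_l\|_{C^2(J)}\lesssim1. \tag{D3}
$$

Since $\mathbb E(s_j-\lambda_0)^2\lesssim L^{-2}$, each coordinate then contributes at most $-c/n$ to the mean difference and $O(L^{-2})$ to the variance. Using such contrasts in a fixed fraction of the bands gives a ratio of at least $c\,dL^2/n^2$.

Suppose $K\ge5$. The quadratic $t\mapsto W_t(\lambda_0)$ has no real zero, so it does not divide $t^2(1-t)^2$. Choose a linear functional $\mathcal L$ on polynomials of degree at most four that annihilates multiples of $W_t(\lambda_0)$ and sends $t^2(1-t)^2$ to one. By compactness, its norm can be bounded uniformly in $\lambda_0$. For a function $g(t)$, interpolate $W_t(\lambda_0)^3g(t)$ at five of the positions and apply $\mathcal L$. This defines a contrast. The equalities in (D3) follow from (1) and

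$$
\partial_s\frac{(1-t)^2}{W_t(s)^2}=-\frac{2t^2(1-t)^2}{W_t(s)^3}. \tag{D4}
$$

Newton's formula bounds the interpolant by $C\|g\|_{C^4[0,1]}$, whatever the nodes. This gives the uniform bound in (D3).

If $K=4$, use Proposition D1(ii) with $\sigma_0^2=\lambda_0$. By (D1), all $A_l(\lambda_0)$ vanish, and $A_1'(\lambda_0)=\operatorname{Re}S'(\sigma_0)/(4\sigma_0)$. The angle $\Theta\in(0,2\pi)$ increases strictly with $\lambda_0$, so this derivative vanishes for at most one $\lambda_0$. Rescaling gives (D3) on a fixed subinterval avoiding that value. Give the other bands weight zero.

*Case 3: the remaining cases, where $\Gamma\lesssim1$.* It suffices to have bounded $A_l$ and $A_1'\le-c$ on $J$, since the ratio is then at least $cd/n^2$. If $K\le4$, any one position works by (D4). If $K\ge5$, use a position in $[\varepsilon',1-\varepsilon']$ when there is one. Otherwise three positions lie within $\varepsilon'$ of the same endpoint, and we take their second divided difference. The second $t$-derivative of (D4) is $-4$ at $t=0$ and $-4/s^3$ at $t=1$. A small fixed $\varepsilon'$ therefore gives the required bound. □

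### A.5 THE LIMIT EXPERIMENT FOR FLAT BANDS

**Proof of Theorem 2(a).** By Proposition A2, we may compare $\mathsf S_1$ with $\mathsf S_0$. Under $\mathsf S_0$, one coordinate has log likelihood ratio $\frac n2\{U-G(e^U-1)\}$. Its mean is $-(1+o(1))/(2n)$, its variance is $(1+o(1))/n$, and its fourth moment is $O(n^{-2})$. The sum converges to $\mathcal N(-\gamma/2,\gamma)$. Le Cam's third lemma and the Neyman–Pearson lemma give $D^2=\gamma$. □

**Proof of Theorem 2(b).** Proposition B3 covers $K\le3$. Let $K\ge4$, and fix a band of size $m$ and variance $v=\sigma_0^2$. Put

$$
\xi=\sqrt{n/2}\,(s/v-1),\qquad X=x/\sqrt v .
$$

Under both hypotheses, $(\xi,X,z_1,\dots,z_Q)$ converges with all moments to a standard Gaussian vector.

*Step 1: a basis of contrasts.* For $K=2r+1$, use the basis dual to Proposition D1(i). Multiply the two contrasts corresponding to $S^{(l)}$ by $n^{l/2}$. For each of them, $\operatorname{Re}(\sigma F)$ vanishes at $\sigma_0$ to order at least $l+1$. By (D1), the per-coordinate features converge, up to nonzero constants, to

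$$
X^2+\zeta,\qquad \xi^l(X^2-\zeta),\qquad \xi^lX\bar z\qquad(0\le l<r). \tag{E1}
$$

For $K=2r+2$, use this basis on the first $2r+1$ positions. Add a nonzero contrast annihilated by the same $2r+1$ functionals. Proposition D1(i), applied with one further position of weight zero, shows that it has $S^{(r)}(\sigma_0)\ne0$. After multiplication by $n^{r/2}$, its limit is a nonzero combination of $\xi^r(X^2-\zeta)$ and $\xi^rX\bar z$. For $K=4$, Proposition D1(ii) identifies this limit as a multiple of

$$
\xi\big\{\tfrac12\sin\Theta_b\,(X^2-\zeta)+\cos\Theta_b\,X\bar z\big\}. \tag{E2}
$$

Let $g$ be the vector of the $K$ limiting features. Its covariance $\Sigma$ is positive definite. By Taylor's theorem, the cut-off coefficient functions and their $\xi$-derivatives converge locally uniformly and are dominated by a fixed polynomial in $|\xi|$.

*Step 2: convergence in total variation.* Put $h=\xi(X^2-1)/\sqrt2$. Suppose a limiting feature has $X^2$-coefficient $a(\xi)$. By (A2), $\sqrt n$ times its per-coordinate mean difference tends to

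$$
\sqrt2\,\mathbb Ea'(\xi)=\sqrt2\,\mathbb E[\xi a(\xi)],
$$

which is its covariance with $h$. Let $Z_n$ be the feature sum, centered under hypothesis 0 and divided by $\sqrt m$. By Lyapunov's theorem, its weak limits under the two hypotheses are

$$
\mathcal N(0,\Sigma)\quad\text{and}\quad\mathcal N\big(\sqrt{\gamma_b}\operatorname{Cov}(g,h),\Sigma\big).
$$

The limiting coefficient rows are linearly independent as functions on $|\xi|\le1$. Thus (B2) holds on that interval with $\kappa\lesssim1$. Let $N$ be an independent standard Gaussian vector. By (B3), $\mathrm{TV}(Z_n,Z_n+\varepsilon N)\le C\varepsilon+o(1)$. For fixed $\varepsilon$, weak convergence and Scheffé's lemma give convergence of $Z_n+\varepsilon N$ in total variation. Letting $\varepsilon\downarrow0$ gives the same for $Z_n$.

The optimal power therefore converges to that of the Gaussian experiment. Bands are independent, so $D^2=\sum_b\gamma_b\eta_b$. Here $\eta_b=\operatorname{Cov}(g,h)^\top\Sigma^{-1}\operatorname{Cov}(g,h)$ is the squared norm of the projection of $h$ onto the span of the centered features.

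*Step 3: the projection.* For $K=4$, the three features with $l=0$ are uncorrelated with both $h$ and (E2). Feature (E2) has covariance $\sin\Theta_b/\sqrt2$ with $h$. Its variance is $\{(Q+1)\sin^2\Theta_b+2\cos^2\Theta_b\}/(2Q)$. This gives the middle line of (3).

For $K\ge5$, write

$$
\sqrt2\,(Q+1)\,h=Q\,\xi(X^2-\zeta)+\xi\,(X^2+Q\zeta-Q-1).
$$

The first term is a multiple of a feature. The second is uncorrelated with $X^2+\zeta$ because $\mathbb E\xi=0$. It is uncorrelated with all other features because $X^2+Q\zeta$ is uncorrelated with both $X^2-\zeta$ and $X\bar z$. Since $\operatorname{Var}(X^2-\zeta)=2(Q+1)/Q$, we obtain $\eta_b=Q/(Q+1)$. □

**Proof of Theorem 2(c).** Global error forces the same contrast to be used in every band.

Let $K\le2L$, and suppose a contrast has $A_1(v_b)=A_3(v_b)=0$ for all $b$. The function $\Psi(s)=\sum_kc_k/W_{t_k}(s)$ satisfies $s\Psi=sA_1+A_3$ and $(s\Psi)'=A_1$. It thus has a double zero at each $v_b$. Its numerator has degree at most $K-1<2L$, so $\Psi=0$. The $W_{t_k}$ have distinct zeros, so $c=0$.

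Consequently, the matrix $M(s)$ representing the $K$ energies satisfies $\sum_bM(v_b)M(v_b)^\top\succ0$. Split every band in half and apply (B4) to $\chi M$, with $m=d$ and $I'=J_0$. As in Proposition B3, this gives $H^2\lesssim d/n^2\to0$.

Let $K\ge6L-1$. The band profile gives the upper bound on power. For attainment, take the five functions of $\rho$ from the proof of Proposition D1(i), with $r=2$, at each $\sigma_0=\sqrt{v_b}$. These $5L$ functions are linearly independent, since different bands have different poles. Over the common denominator $\prod_b(1+v_b\rho^2)^3$, their numerators have degree at most $6L-2$. They therefore remain independent on the $K$ nodes.

Hence one contrast satisfies $\operatorname{Re}F=S=0$ and $S'=v_b^{-3/2}$ at every $\sqrt{v_b}$. After multiplication by $\sqrt n$, its limiting feature is the same multiple of $\xi(X^2-\zeta)$ in every band. The mean calculation and central limit theorem in Step 2 show that thresholding its sum attains $D^2=\gamma Q/(Q+1)$. □
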